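\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,fullpage,times}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\eps}{\varepsilon}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}

\begin{document}

\title{Online scheduling with migration on any number of hierarchical machines}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study online makespan minimization on $m$ hierarchical machines of equal speed, where every job may run only on a given prefix of the machines. When a job arrives, earlier jobs of total size at most $M$ times its size may be reassigned, and an unused allowance is lost. For general $m$, the best competitive ratio known was $e+1$, obtained without migration by Bar-Noy, Freund and Naor. Tight bounds with migration were known for two machines.

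We show that the optimal competitive ratio for general $m$ is exactly $e$, for every finite $M$ above an absolute constant (our unoptimized constant is $10^{11}$). As a function of $m$, it is $e-\Theta(1/\log^2 m)$. Thus constant migration yields, for indivisible jobs of arbitrary sizes, the same overall ratio that is optimal for divisible jobs. The algorithm is deterministic and has no advance information on the jobs. The lower bound holds for every finite $M$, even for randomized algorithms that know the total size of the jobs, so the same tight bounds hold in that semi-online model.
\end{abstract}

\section{Introduction}

We consider online scheduling on $m$ hierarchical machines of unit speed, numbered $1,\ldots,m$. A job $j$ has a size $p_j>0$ and a hierarchy (or grade of service) $g_j\in\{1,\ldots,m\}$, and it must be assigned to one of the machines $1,\ldots,g_j$. Jobs arrive over a list. When $j$ arrives, the algorithm assigns it, and may also reassign earlier jobs of total size at most $M\cdot p_j$. The parameter $M$ is the \emph{migration factor}. This allowance cannot be saved for later arrivals.

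The load of a machine is the total size assigned to it, and the makespan is the largest load. An algorithm has competitive ratio at most $r$ if on every input its makespan is at most $r$ times the optimal offline makespan. For a randomized algorithm we use the expected makespan on an input fixed in advance, and the migration bound must hold in every run. The \emph{overall} competitive ratio is the supremum over all $m$.

The migration model is due to Sanders, Sivadasan and Skutella \cite{SSS}. They showed that on identical machines the competitive ratio tends to $1$ as $M$ grows. Akaria and Epstein \cite{AE1,AE2} asked what happens under a hierarchy, and found that for two machines the answer depends on what is known in advance. If the optimal makespan is known (bin stretching), the ratio tends to $1$ \cite{AE1}. If nothing is known, it equals $\frac32$ for all $M\ge1$ \cite{AE2}. If the total size is known, it is at least $(\sqrt{33}-1)/4\approx1.186$ for every $M$ \cite{AE1}.

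We answer this question for general $m$ in the last two models. We design a deterministic online algorithm with migration factor at most $10^{11}$ and competitive ratio at most
\[
\rho=e\left(1-\frac{1}{500(1+\ln m)^2}\right).
\]
We also prove a lower bound of $e-O(1/\log^2m)$ for every finite migration factor, even if the algorithm is randomized and knows the total size. Hence the optimal overall ratio is exactly $e$ for every finite $M\ge10^{11}$. In particular, the limit is attained by one fixed migration factor, independent of $m$ and of the job sizes, and a larger factor does not improve it.

Hierarchical scheduling was introduced by Bar-Noy, Freund and Naor \cite{BFN}. Without migration, they proved that the optimal overall ratio is $e$ for jobs that may be split among machines, and also for unit jobs. For indivisible jobs of arbitrary sizes they obtained $e+1$, where the additional $1$ pays for one overflowing job per machine. Better bounds are known for small $m$, such as the tight ratio $\frac53$ for two machines \cite{PCL,JHT}, and Tan and Zhang \cite{TZ} treat each fixed $m$ by mathematical programming. To our knowledge, no overall ratio below $e+1$ was known for any constant migration factor.

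Migration has been studied in other machine environments as well. On identical machines, ratio $1+\delta$ requires a migration factor exponential in $1/\delta$ for deterministic algorithms \cite{DFMV}. On uniformly related machines, Maack \cite{Maack} obtained ratio $4+\delta$ with migration factor $O(1/\delta)$. Models with amortized reassignment are different, and our lower bound does not apply to them. For example, ratio $2+\delta$ is possible even on unrelated machines with a logarithmic amortized number of moves per job \cite{KLS}.

Our main contribution is the algorithm. Since $e$ is already tight for divisible jobs, no constant fraction of the capacity can be set aside for rounding. Moreover, a job can only move jobs that are not much larger than itself, so the rounding loss has to be repaired at all size scales at once. We do this with an invariant in which the largest jobs of every prefix of machines are charged slightly more than their size. When the invariant fails, the extra charge guarantees that the machine following the longest violating prefix has room for a whole job. Moving a job there from far below helps many prefixes at once.

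Several ingredients have earlier origins. The function $G$ below is modelled on the harmonic fractional assignment of \cite{BFN}, and the function $\Psi$ is an averaged form of randomized doubling (see \cite{BCK,BFN}). The leading term of the lower bound is a direct combination of the decreasing hierarchies of \cite{BFN} with the use of tiny jobs to prevent migration, as in \cite{AE1,AE2}. The order $1/\log^2m$ of the second term was suggested by de Bruijn's finite form of Carleman's inequality \cite{dB}. No result from these papers is needed in the proofs.

Section 2 contains notation. The algorithm is presented and analyzed in Section 3, and the lower bound is proved in Section 4. Section 5 combines the two.

\section{Preliminaries}

All quantities refer to the jobs that have arrived so far. For real $y\ge0$, let $W(y)$ be the total size of the jobs with $g_j\le y$. Let
\[
H=\max\Bigl\{\max_jp_j,\ \max_{y\in\{1,\ldots,m\}}\frac{W(y)}{y}\Bigr\}.
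\]
The value $H$ never decreases, it is at most the optimal makespan, and $W(y)\le Hy$ for all real $y\ge0$. Before the first arrival, $H$ and all the functions of the input defined below are zero. We use the parameters
\[
\eps=\frac1{100(1+\ln m)^2},\qquad \lambda=1-0.4\eps,\qquad N=200,\qquad \sigma=\frac1{20000}.
\]
Then $\rho=e(1+\lambda)/2$ and $2.712<\rho<e$.

A job is \emph{large} if $p_j>\sigma H$ for the current $H$, and otherwise it is \emph{small}. A large job may become small, but a small job stays small. Let $V(y)$ be the total size of the jobs with $g_j\le y$ that were large at their arrival (after $H$ was updated). Every job that is currently large is counted in $V$.

While an arrival is being processed, some jobs may be \emph{waiting}, which means that they are on no machine. The \emph{position} $\pi_j$ of job $j$ is the index of its machine, or $g_j$ if it is waiting. The load of machine $i$ is denoted by $\ell_i$, and its \emph{large load} is the total size of its large jobs. Waiting jobs do not contribute to loads.

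A \emph{cut} is an index $b\in\{1,\ldots,m\}$. Job $j$ \emph{crosses} $b$ if $\pi_j\le b<g_j$. No job crosses $m$, and waiting jobs cross no cut. Let $X(b)$ be the total size of the jobs crossing $b$, and let $Y(b)$ be the total size of the large ones among them. The set $J(b)=\{j:\pi_j\le b\}$ has total size $W(b)+X(b)$. Sort its sizes in non-increasing order, append zeros as needed, and define
\[
D(b)=\frac1N\cdot(\text{the sum of the first $Nb$ sizes}),\qquad
q(b)=\text{the size of index $N(b+1)$}.
\]
Since $J(b)\subseteq J(b+1)$, and the $N$ sizes that follow the first $Nb$ are all at least $q(b)$, we have
\begin{equation}\label{eq:D}
D(b+1)\ge D(b)+q(b)\qquad(b<m).
\end{equation}
Raising the position of a job never increases $X(b)$, $Y(b)$ or $D(b)$.

\section{The case $\boldsymbol{M\ge10^{11}}$}

We first define two functions of the input, $\Phi$ and $R$, which do not depend on the schedule. The algorithm uses $\Phi$ to limit the load of each prefix of machines, and $R$ to limit the large jobs crossing each cut.

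\subsection{Two bounding functions}

For $u\in[0,1]$ let $K(u)=\max\{0,\,1.6u-0.6\}$. Thus $K(u)\le u$, $K(3/8)=0$ and $K(1)=1$. For a hierarchy $g$ let $x_g=(g/e)^{1/(1-\eps)}$. Let $\kappa(z,g)=\lambda\int_{x_g}^zx^{\eps-1}\,dx$ for $z\ge x_g$, and $\kappa(z,g)=0$ otherwise. Define
\[
G(z)=\sum_jp_j\,\kappa(z,g_j)=\lambda\int_0^zW(ex^{1-\eps})\,x^{\eps-1}\,dx .
\]
Let $G_V$ be defined in the same way with $V$ in place of $W$. The integrand is at most $eH$. Hence $G$ and $G_V$ vanish at $0$, are non-decreasing, and have slope at most $\lambda eH$.

\begin{lemma}\label{l:kernel}
For every $g\in\{1,\ldots,m\}$ we have $\kappa(z,g)\ge K(z/g)$ for $0\le z\le g$, $\kappa(z,g)\ge1$ for $z\ge g$, and $\kappa(z,g)\ge\frac32$ for $z\ge2g$.
\end{lemma}
\begin{proof}
Let $t=\ln g$ and $d=\ln(g/x_g)=(1-\eps t)/(1-\eps)$. We have $\eps\le0.01$, $\eps t\le0.01$ and $\eps t^2\le0.01$, so $0.99\le d\le1/0.99$. Using $e^{\eps u}\ge1+\eps u$,
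\[
\frac{\kappa(g,g)}\lambda=\int_{t-d}^te^{\eps u}\,du
\ge d(1+\eps t)-\frac{\eps d^2}2
=\frac{1-\eps^2t^2}{1-\eps}-\frac{\eps d^2}2
\ge1+0.99\eps-0.52\eps .
\]
Thus $\kappa(g,g)\ge(1-0.4\eps)(1+0.47\eps)\ge1$. Also $\kappa(2g,g)-\kappa(g,g)\ge\lambda\ln2>\frac12$. Monotonicity in $z$ gives the last two claims.

Since $d>\ln(8/3)$, we have $x_g<3g/8$, so $\kappa(\cdot,g)$ is concave on $[3g/8,g]$. On this interval $K(z/g)$ is linear, and it is at most $\kappa(z,g)$ at both endpoints. For $z<3g/8$ it is zero. This gives the first claim.
\end{proof}

For a cut $b$, with $y$ ranging over the integers $b,\ldots,m$, define
\[
F(b,T)=\max_y\{W(y)-T(y-b)\},\qquad
\Psi(b)=Hb+\int_H^{eH}F(b,T)\,\frac{dT}T,\qquad
Q(b)=\max_yK(b/y)V(y).
\]
The two bounding functions are
\[
\Phi(b)=\frac{\Psi(b)+G(b)}2,\qquad\qquad
R(b)=\frac{Hb}{50}+G_V\Bigl(\frac b{100}\Bigr)+Q(b)-V(b).
\]

\begin{lemma}\label{l:Phi}
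(a) We have $\Phi(b)\le2.36Hb$, and $\Phi(b+1)-\Phi(b)\le\rho H$ for $b<m$.

(b) The arrival of a job $j$ does not decrease $\Phi(b)$. It increases $\Phi(b)$ by at least $p_j$ if $b\ge g_j$, and by at least $1.25p_j$ if $b\ge2g_j$.
\end{lemma}
\begin{proof}
For $T\ge H$, the bound $W(y)\le Hy$ gives $0\le F(b,T)\le Hb$. Hence $\Psi(b)\le2Hb$ and $\Phi(b)\le(2+e)Hb/2$. A maximizer for $F(b+1,T)$ is also allowed for $F(b,T)$, so $F(b+1,T)-F(b,T)\le T$. Therefore $\Psi(b+1)-\Psi(b)\le H+(e-1)H=eH$. Averaging this with the slope of $G$ completes (a).

For (b), first raise $H$ to its new value $H'$ while keeping the old $W$. This changes $\Psi(b)$ by
\[
(H'-H)b-\int_H^{H'}F(b,T)\,\frac{dT}T+\int_{eH}^{eH'}F(b,T)\,\frac{dT}T ,
\]
which is non-negative since $0\le F(b,T)\le Tb$ for $T\ge H$. Now add $j$ to $W$. No value $F(b,T)$ decreases, and for $b\ge g_j$ each of them grows by $p_j$, so $\Psi(b)$ grows by $p_j$. Finally, $G(b)$ grows by $p_j\kappa(b,g_j)$, and Lemma \ref{l:kernel} applies.
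\end{proof}

\begin{lemma}\label{l:R}
(a) We have $R(b)\ge Hb/50$ and $R(b)+V(b)\le1.05Hb$. For $b<m$,
\[
R(b+1)+V(b+1)-R(b)-V(b)\le1.7H .
\]

(b) The arrival of a job $j$ can decrease $R(b)$ only if $j$ is large and $g_j\le b<100g_j$. The decrease is at most $p_j$.
\end{lemma}
\begin{proof}
The choice $y=b$ gives $Q(b)\ge V(b)$, and $K(u)\le u$ gives $Q(b)\le Hb$. If $y$ is a maximizer for $Q(b+1)$, then $Q(b+1)-Q(b)\le1.6V(y)/y\le1.6H$. The first two terms of $R$ together have slope at most $H/50+eH/100\le H/20$. This proves (a).

An arrival does not decrease any of the first three terms of $R(b)$. The value $V(b)$ changes only if $j$ is large and $b\ge g_j$, and then it grows by $p_j$. If in addition $b\ge100g_j$, then $G_V(b/100)$ grows by at least $p_j$, by Lemma \ref{l:kernel}.
\end{proof}

The next lemma separates the two functions. It will imply that whenever a prefix of machines is too heavily loaded, many small jobs can leave it.

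\begin{lemma}\label{l:gap}
For every cut $b$ we have $\Phi(b)-W(b)\ge R(b)+0.075Hb$.
\end{lemma}
\begin{proof}
Let $y$ be a maximizer for $Q(b)$, and write $k=K(b/y)$, $t=y-b$ and $Z=W(y)-W(b)$. Since $0\le k\le1$, we have $Q(b)-V(b)\le k(V(y)-V(b))\le kZ$, and so
\[
R(b)\le kZ+Hb/20 .
\]
By Lemma \ref{l:kernel}, a job with $g_j\le b$ contributes at least $p_j$ to $G(b)$, and a job with $b<g_j\le y$ contributes at least $kp_j$. Thus $G(b)-W(b)\ge kZ$.

We claim that $\Psi(b)-W(b)\ge kZ+Hb/4$. Using either $b$ or $y$ in the definition of $F$ gives
\[
\Psi(b)-W(b)\ge Hb+\max\{0,\ Z-(e-1)Ht\}.
\]
This proves the claim if $k=0$. If $k>0$, then $kZ\le kHy=H(b-0.6t)$, and also $kZ\le Z$. Hence
\[
\Psi(b)-W(b)-kZ\ge H\cdot\max\{0.6t,\ b-(e-1)t\}\ge Hb/4,
\]
where the first term suffices for $t\ge5b/12$ and the second for $t\le5b/12$.

Averaging gives $\Phi(b)-W(b)\ge kZ+Hb/8$, and $\frac18-\frac1{20}=0.075$.
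\end{proof}

\subsection{An algorithm}

The \emph{excess} of a cut $b$ is
\[
E(b)=W(b)+X(b)+D(b)-\Phi(b).
\]
Between arrivals no job will be waiting, and the following invariants will hold for all machines $i$ and cuts $b$:
\[
\text{(I1)}\ \ \ell_i\le\rho H,\qquad\qquad
\text{(I2)}\ \ Y(b)\le R(b),\qquad\qquad
\text{(I3)}\ \ E(b)\le0 .
\]
The algorithm uses two procedures. Ties are broken by job index.

\medskip\noindent
\textbf{Repair}$(j)$. While some cut has positive excess, do the following. Let $b$ be the largest such cut. A job $k$ is a \emph{candidate} if it is small, it crosses $b$, $p_k\le p_j$, and $\ell_{b+1}+p_k\le\rho H$. Move a candidate of minimum position to machine $b+1$.

\medskip\noindent
\textbf{Insert}$(j)$, for a small waiting job $j$. Assign $j$ to the machine of largest index $x\le g_j$ with $\ell_x+p_j\le\rho H$, and run Repair$(j)$.

\medskip\noindent
\textbf{Algorithm \textit{A}}

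\noindent Perform the following steps for each arriving job $j$.
\begin{enumerate}
\item Update $W$, $H$ and $V$, and let $j$ be waiting.
\item If $j$ is small, run Insert$(j)$ and proceed to the next job.
\item Assign $j$ to the machine of largest index $x\le g_j$ whose large load is at most $1.7H$.
\item While some cut satisfies $Y(b)>R(b)$, take the largest such $b$. Among the large jobs crossing $b$, move one of minimum position to machine $b+1$.
\item From every machine of load above $\rho H$, remove small jobs one at a time until its load is at most $\rho H$. The removed jobs become waiting.
\item Run Repair$(j)$.
\item Run Insert$(k)$ for each waiting job $k$, one after the other.
\end{enumerate}

Steps 3 and 4 arrange the large jobs as if there were no small ones, and steps 5--7 adjust the small jobs to them. Repair only moves jobs into free space, so it never displaces further jobs. Every move in Repair or in step 4 raises a position, so these loops are finite. We have to show that the required machines and jobs exist, that the invariants are restored, and that the total moved size is $O(p_j)$. Note that $H$, $\Phi$ and $R$ change only in step 1.

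We begin with two lemmas that serve both loops. Let $\alpha=1/140$.

\begin{lemma}\label{l:long}
Let $S$ be a set of jobs crossing $b$, of total size at least $Hb/50$, of which every machine has a total size of at most $eH$. Let $\pi$ be the minimum position of a job of $S$. Then $\pi\le b'$ for every cut $b'>(1-\alpha)b$.
\end{lemma}
\begin{proof}
The jobs of $S$ are on machines $\pi,\ldots,b$, so $b-\pi+1\ge b/(50e)>\alpha b$. Thus $\pi-1<(1-\alpha)b<b'$, and both $\pi$ and $b'$ are integers.
\end{proof}

\begin{lemma}\label{l:sweep}
Let $f$ be a function on the cuts which initially is at most $U$, and is positive only on cuts in $[a,ra]$, where $U,a>0$ and $r\ge1$. Consider a finite sequence of moves of jobs of size at most $s$, each made at the largest cut $b$ with $f(b)>0$. Suppose that no move increases any value of $f$, and that a move at $b$ decreases $f(b')$ by at least the size of the moved job whenever $(1-\alpha)b<b'\le b$ and $f(b')>0$. Then the total moved size is at most $(U+s)(1+140\ln r)$.
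\end{lemma}
\begin{proof}
The range $[a,ra]$ is covered by at most $1+140\ln r$ intervals of the form $((1-\alpha)z,z]$. Fix one of them, and let $b'$ be the cut of the last move made in it. Since $f$ never increases, every earlier move in this interval was made at a cut $b\ge b'$ while $f(b')$ was positive. Also $b'>(1-\alpha)b$, so that move decreased $f(b')$ by at least its size. As $f(b')$ is still positive before the last move, the earlier moves have total size below $U$. The last move adds at most $s$.
\end{proof}

For a job $j$, let $X_{-j}(b)$ and $D_{-j}(b)$ be the values of $X(b)$ and $D(b)$ computed without $j$. We say that the schedule is \emph{$j$-balanced} if
\[
W(b)+X_{-j}(b)+D_{-j}(b)\le\Phi(b)\ \text{ for all cuts } b,
\qquad\text{and}\qquad E(b)\le0\ \text{ for all cuts } b\ge2g_j .
\]
Here $W$ and $\Phi$ do include $j$. This property does not depend on the position of $j$, and it is preserved when positions of other jobs are raised. A schedule satisfying (I3) is $j$-balanced for all its jobs $j$. In a $j$-balanced schedule,
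\begin{equation}\label{eq:E}
E(b)\le\bigl(X(b)-X_{-j}(b)\bigr)+\bigl(D(b)-D_{-j}(b)\bigr)\le p_j+p_j/N\le2p_j ,
\end{equation}
and every cut of positive excess satisfies $\pi_j\le b<2g_j$.

\begin{lemma}\label{l:arrival}
If (I3) holds before $j$ arrives, then the schedule is $j$-balanced after step 1.
\end{lemma}
\begin{proof}
The values $X_{-j}$ and $D_{-j}$ are the old values of $X$ and $D$. The value $W(b)$ grows by $p_j$ for $b\ge g_j$, and is unchanged otherwise. Job $j$ crosses no cut, and it adds at most $p_j/N$ to $D(b)$. Both conditions now follow from Lemma \ref{l:Phi}(b).
\end{proof}

The following lemma is the heart of the analysis.

\begin{lemma}\label{l:repair}
Suppose that (I1) and (I2) hold, the schedule is $j$-balanced, and $j$ is on a machine of index at least $g_j/8$. Other jobs may be waiting. Then Repair$(j)$ always finds a candidate, it ends with (I1)--(I3) satisfied, and it moves a total size of at most $1200p_j$.
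\end{lemma}
\begin{proof}
A candidate crosses $b$, so it is allowed on machine $b+1$, and moving it there preserves all the assumptions. Consider one iteration, and let $b$ be the largest cut of positive excess.

By (I1), $X(b)\le eHb$, so $D(b)\le(W(b)+X(b))/N\le(1+e)Hb/200<0.02Hb$. By $E(b)>0$, Lemma \ref{l:gap} and (I2),
\[
X(b)>\Phi(b)-W(b)-D(b)\ge Y(b)+0.055Hb .
\]
So the small jobs crossing $b$ have total size above $0.055Hb$, and in particular $b<m$. Fewer than $N(b+1)\le400b$ jobs of $J(b)$ are larger than $q(b)$. The small ones among them have total size at most $400b\,\sigma H=0.02Hb$. Therefore the set $S$ of small jobs that cross $b$ and have size at most $q(b)$ has total size above $Hb/50$.

Every job of $S$ fits on machine $b+1$. Indeed, by $E(b+1)\le0<E(b)$, Lemma \ref{l:Phi}(a) and \eqref{eq:D},
\begin{align*}
\ell_{b+1}&\le W(b+1)+X(b+1)-W(b)-X(b)\\
&<\Phi(b+1)-\Phi(b)-\bigl(D(b+1)-D(b)\bigr)\ \le\ \rho H-q(b).
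\end{align*}
There are two cases.

Case 1: no job of $S$ is larger than $j$. Then all jobs of $S$ are candidates. By Lemma \ref{l:long}, the selected job crosses every cut in $((1-\alpha)b,b]$.

Case 2: some job of $S$ is larger than $j$. Then $j$ is small and $p_j<q(b)$, so $D(b)=D_{-j}(b)$. By \eqref{eq:E} and $E(b)>0$, job $j$ crosses $b$. Thus $j\in S$, and $j$ itself is a candidate. The selected job has position at most $\pi_j$. It therefore crosses every cut of positive excess, since all these cuts lie in $[\pi_j,b]$.

In both cases the selected job no longer crosses these cuts after the move, so their excess drops by at least its size. No excess increases. We apply Lemma \ref{l:sweep} with $f=E$, $a=g_j/8$, $r=16$, $U=2p_j$ and $s=p_j$. The total moved size is at most $3p_j(1+140\ln16)<1200p_j$.
\end{proof}

\begin{corollary}\label{c:insert}
Suppose that (I1) and (I2) hold, $j$ is a small waiting job, and the schedule is $j$-balanced. Then Insert$(j)$ is well defined and ends with (I1)--(I3) satisfied. Apart from assigning $j$, it moves a total size of at most $1200p_j$.
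\end{corollary}
\begin{proof}
The total load of machines $1,\ldots,g_j$ is at most $W(g_j)+X_{-j}(g_j)\le\Phi(g_j)\le2.36Hg_j$. A machine with no room for $j$ has load above $(\rho-\sigma)H>2.71H$. So fewer than $\frac78g_j$ of these machines have no room. Hence $x$ exists and $x>g_j/8$, and Lemma \ref{l:repair} applies.
\end{proof}

We turn to the arrival of a large job.

\begin{lemma}\label{l:large}
Suppose that (I1)--(I3) hold and no job is waiting when a large job $j$ arrives. Then steps 3--5 are well defined. After them, (I1) and (I2) hold, the schedule is $j$-balanced, and $j$ is on a machine of index above $g_j/3$. Step 4 moves a total size of at most $1600H$, and step 5 removes a total size of at most $3202H$.
\end{lemma}
\begin{proof}
Before the arrival, the total large load of machines $1,\ldots,g_j$ is at most $V(g_j)+Y(g_j)\le1.05Hg_j$, by (I2) and Lemma \ref{l:R}(a). Step 1 does not increase this load and does not decrease $H$. So fewer than $\frac23g_j$ of these machines have large load above $1.7H$. Hence $x$ exists and $x>g_j/3$. After step 3 the large load of machine $x$ is at most $2.7H<\rho H$.

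Compared with the time before the arrival, $Y(b)$ can have grown only for $x\le b<g_j$. By Lemma \ref{l:R}(b), $R(b)$ can have dropped only for $g_j\le b<100g_j$. Each change is at most $p_j\le H$. Thus, when step 4 starts, $Y-R$ is at most $H$, and it is positive only on cuts in $[g_j/3,100g_j]$.

Let $b$ be the cut chosen in an iteration of step 4. Then $Y(b)>R(b)\ge Hb/50$, so some large job crosses $b$, and $b<m$. No large job is waiting. Hence the large load of machine $b+1$ equals $Y(b+1)-Y(b)$ plus the total size of the large jobs of hierarchy $b+1$. By the choice of $b$ and Lemma \ref{l:R}(a), this is less than
\[
R(b+1)-R(b)+V(b+1)-V(b)\le1.7H .
\]
So all large loads remain at most $\rho H$ after the move. By Lemma \ref{l:long}, the move decreases $Y$ by the size of the moved job on all cuts in $((1-\alpha)b,b]$. Lemma \ref{l:sweep}, with $f=Y-R$, $a=g_j/3$, $r=300$ and $U=s=H$, bounds the total moved size by $2H(1+140\ln300)<1600H$. When step 4 ends, (I2) holds.

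All large loads are at most $\rho H$, so step 5 restores (I1), and it does not affect $Y$. A machine can be overloaded only if it received large jobs in steps 3 and 4. If it received a total size $t$, then $t>\sigma H$, and step 5 removes at most $t+\sigma H\le2t$ from it. The machines received at most $1601H$ in total, so at most $3202H$ is removed.

Finally, the schedule is $j$-balanced after step 1 by Lemma \ref{l:arrival}. Step 3 changes only the position of $j$, and steps 4 and 5 lower no position.
\end{proof}

\begin{theorem}\label{t:upper}
For every $m$, Algorithm \textit{A} has competitive ratio at most $\rho=e\bigl(1-\frac1{500(1+\ln m)^2}\bigr)$, and its migration factor is at most $10^{11}$.
\end{theorem}
\begin{proof}
We show by induction that after every arrival is processed, all jobs are assigned and (I1)--(I3) hold. This is true for the empty input.

Suppose that the new job $j$ is small. Step 1 preserves (I1). It preserves (I2) by Lemma \ref{l:R}(b), since $Y$ does not grow. By Lemma \ref{l:arrival} and Corollary \ref{c:insert}, step 2 restores all the invariants and migrates at most $1200p_j$.

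Suppose that $j$ is large. By Lemmas \ref{l:large} and \ref{l:repair}, (I1)--(I3) hold after step 6. The schedule is then $k$-balanced for every waiting job $k$. By Corollary \ref{c:insert}, each call in step 7 assigns one waiting job and restores (I1)--(I3), so the corollary applies to the next call as well. Counting step 4, step 6, and the removed jobs together with their repairs, the migrated size is at most
\[
1600H+1200H+1201\cdot3202H<4\cdot10^6H<8\cdot10^{10}p_j ,
\]
where we used $p_j>\sigma H$.

The competitive ratio follows from (I1), since $H$ is at most the optimal makespan.
\end{proof}

\section{A lower bound on the competitive ratio for every finite $\boldsymbol{M}$}

In this section $M$ is any finite number, and it may depend on $m$. The algorithm may be randomized. It may also know the whole sequence of job sizes in advance, and in particular their total.

\begin{lemma}\label{l:lower}
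Let $n\le m$, let $w_1,\ldots,w_n\ge0$ have sum $S>0$, and let $h_k=\max_{k\le y\le n}(w_k+\cdots+w_y)/y$. The competitive ratio of every such algorithm is at least
\[
\frac{S}{h_1+\cdots+h_n+nS/m}\,.
\]
\end{lemma}
\begin{proof}
Fix $\delta>0$. The input $I_1$ consists of batches $n,n-1,\ldots,1$, in this order. Batch $k$ consists of equal jobs of hierarchy $k$ and total size $w_k$, and it is empty if $w_k=0$. All sizes are at most $\delta$. They decrease so quickly from batch to batch that $M$ times the size of a job is smaller than every size in earlier batches. Thus the jobs of a batch cannot be moved after that batch has ended. The input $I_k$ is obtained from $I_1$ by changing the hierarchy of the jobs of batches $k-1,\ldots,1$ to $m$. All these inputs have the same sequence of sizes.

If the jobs are assigned in non-decreasing order of hierarchy, each to a least loaded allowed machine, the makespan is at most $\max_yW(y)/y+\delta$. Hence the optimal makespan for $I_k$ is at most $h_k+S/m+\delta$.

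Let $L_k$ be the expected load of machine $k$ at the end of batch $k$ of $I_1$. This load never changes afterwards, since earlier jobs cannot move and later jobs cannot use machine $k$. So $L_1+\cdots+L_n=S$. The algorithm cannot distinguish $I_k$ from $I_1$ until batch $k$ has ended, and therefore its expected makespan on $I_k$ is at least $L_k$. If its competitive ratio is $r$, then $L_k\le r(h_k+S/m+\delta)$. We sum over $k$ and let $\delta$ tend to zero.
\end{proof}

The weights $w_k=1/k$ already give the leading term $e$. To obtain the second term, we multiply them by a slowly varying factor.

\begin{theorem}\label{t:lower}
There is an absolute constant $C$ such that for all $m\ge2$, every algorithm with a finite migration factor has competitive ratio at least $e-C/\ln^2m$. This holds even if it is randomized and knows all job sizes in advance.
\end{theorem}
\begin{proof}
We may assume that $m$ is large. Let $n=\lfloor\sqrt m\rfloor$, $\Lambda=\ln n$ and $\omega=\pi/\Lambda$. Let $a(t)=\sin^2(\omega t)$ for $t\in[0,\Lambda]$, and $a(t)=0$ otherwise. Then $|a'|\le2\omega\sqrt a$, and $a'$ is $2\omega^2$-Lipschitz on the real line. We apply Lemma \ref{l:lower} with
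\[
w_1=0,\qquad w_k=\int_{k-1}^ka(\ln z)\,\frac{dz}z\quad(2\le k\le n),
\]
for which $S=\Lambda/2$. For $x\ge1$ let
\[
h(x)=\sup_{y\ge x}\ \frac1y\int_x^ya(\ln z)\,\frac{dz}z .
\]
This function is non-increasing, $h_1=h_2$, and $h_k\le h(k-1)$ for $k\ge2$. Hence
\begin{equation}\label{eq:sum}
\sum_{k=1}^nh_k\le2h(1)+\int_1^nh(x)\,dx .
\end{equation}
Substitute $x=e^t$ and $y=e^{t+s}$. By Taylor's theorem,
\[
x\,h(x)=\sup_{s\ge0}\ e^{-s}\int_t^{t+s}a(u)\,du
\le\sup_{s\ge0}\ e^{-s}\Bigl(s\,a(t)+\frac{s^2}2a'(t)+\frac{s^3}3\omega^2\Bigr).
\]
Let $\mu=\min\{1,|s-1|\}$. The function $se^{-s}$ has its unique maximum at $s=1$, has a negative second derivative there, and tends to zero at infinity. So $se^{-s}\le1/e-c\mu^2$ for an absolute constant $c>0$. The function $s^2e^{-s}$ is $1$-Lipschitz with values in $[0,1]$, so $|s^2e^{-s}-1/e|\le\mu$. It follows that
\[
e^{-s}\Bigl(s\,a(t)+\frac{s^2}2a'(t)\Bigr)-\frac{a(t)+a'(t)/2}e
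\le-c\mu^2a(t)+\mu\omega\sqrt{a(t)}\le\frac{\omega^2}{4c}.
\]
Since $s^3e^{-s}$ is bounded, we obtain $x\,h(x)\le(a(t)+a'(t)/2)/e+O(\omega^2)$, uniformly in $t$.

As $a(0)=a'(0)=0$, this gives $h(1)=O(\omega^2)$. As $\int_0^\Lambda a'(t)\,dt=0$, it also gives $\int_1^nh(x)\,dx\le S/e+O(\Lambda\omega^2)$. By \eqref{eq:sum} and $n/m\le1/\sqrt m$,
\[
\sum_{k=1}^nh_k+\frac{nS}m\le S\left(\frac1e+O\Bigl(\frac1{\ln^2m}\Bigr)\right),
\]
and the theorem follows from Lemma \ref{l:lower}.
\end{proof}

\section{The tight bound and comments}

Theorems \ref{t:upper} and \ref{t:lower} together give the following result.

\begin{corollary}
For every finite $M\ge10^{11}$, the optimal competitive ratio on $m\ge2$ hierarchical machines is $e-\Theta(1/\log^2m)$, with absolute implied constants, and the optimal overall ratio is exactly $e$. This holds for deterministic and for randomized algorithms, with or without advance knowledge of the total size.
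\end{corollary}

We have not tried to minimize the constant $10^{11}$, and we do not determine the optimal ratio for smaller migration factors, including $M=0$. For two machines the limiting ratio is reached exactly at $M=1$ \cite{AE2}. It would be interesting to find the corresponding value for general $m$.

\subsection{Comparison with bin stretching}

For two machines with migration, Akaria and Epstein \cite{AE1} showed that the optimal makespan is more useful advance information than the total size. The corollary shows that for general $m$ and $M\ge10^{11}$, the total size does not improve the overall ratio at all.

In contrast, if the optimal makespan is known to be $1$, a standard greedy rule has ratio at most $2$ without migration. It assigns each job to the allowed machine of largest index whose load is below $1$. Suppose that no such machine exists for a job $j$, and let $y\ge g_j$ be maximal such that machines $1,\ldots,y$ all have load at least $1$. All jobs on these machines have hierarchy at most $y$. Together with $j$ this gives $W(y)>y$, a contradiction.

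\begin{thebibliography}{99}

\bibitem{AE1} I.~Akaria and L.~Epstein. Bin stretching with migration on two hierarchical machines. arXiv:2206.06102, 2022.

\bibitem{AE2} I.~Akaria and L.~Epstein. Online scheduling with migration on two hierarchical machines. \emph{Journal of Combinatorial Optimization}, 44, 2022.

\bibitem{BFN} A.~Bar-Noy, A.~Freund, and J.~Naor. On-line load balancing in a hierarchical server topology. \emph{SIAM Journal on Computing}, 31(2):527--549, 2001.

\bibitem{BCK} P.~Berman, M.~Charikar, and M.~Karpinski. On-line load balancing for related machines. \emph{Journal of Algorithms}, 35(1):108--121, 2000.

\bibitem{dB} N.~G. de~Bruijn. Carleman's inequality for finite series. \emph{Indagationes Mathematicae}, 25:505--514, 1963.

\bibitem{DFMV} M.~A. Deppert, D.~Fischer, C.~Mathwieser, and J.~Verschae. An exponential lower bound on the migration factor for online makespan scheduling. arXiv:2612.11324, 2026.

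\bibitem{JHT} Y.~Jiang, Y.~He, and C.~Tang. Optimal online algorithms for scheduling on two identical machines under a grade of service. \emph{Journal of Zhejiang University Science A}, 7(3):309--314, 2006.

\bibitem{KLS} R.~Krishnaswamy, S.~Li, and V.~Suriyanarayana. Online unrelated-machine load balancing and generalized flow with recourse. arXiv:2211.16216, 2022.

\bibitem{Maack} M.~Maack. Online load balancing on uniform machines with limited migration. arXiv:2209.00565, 2022.

\bibitem{PCL} J.~Park, S.~Y. Chang, and K.~Lee. Online and semi-online scheduling of two machines under a grade of service provision. \emph{Operations Research Letters}, 34(6):692--696, 2006.

\bibitem{SSS} P.~Sanders, N.~Sivadasan, and M.~Skutella. Online scheduling with bounded migration. \emph{Mathematics of Operations Research}, 34(2):481--498, 2009.

\bibitem{TZ} Z.~Tan and A.~Zhang. A mathematical programming approach for online hierarchical scheduling. In \emph{Combinatorial Optimization and Applications (COCOA)}, Springer, 2009.

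\end{thebibliography}

\end{document}
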